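# The optimal rate for split feasibility and split equilibrium problems in classes of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask how many evaluations of an operator $L:E_1\to E_2$ and its adjoint are needed to solve a split feasibility problem between Banach spaces. Split equilibrium and quasi-$\phi$-nonexpansive fixed point problems are of this form. We consider deterministic methods and count only these evaluations. To any two Banach spaces $X,Y$ we attach numbers $\tau_n(X,Y)$, defined by one inequality for martingales. We give an extragradient algorithm whose normalized residual after $n$ evaluations is $O(\tau_n(E_1,E_2^*))$, with no assumption on the spaces. Conversely, if $X$ is uniformly convex, there are reflexive spaces with $E_1\subset L_2(X)$ and $E_2^*\subset L_2(Y)$ in which no method does better than a constant times $\tau_n(X,Y)$, even for linear equations. Without uniform convexity this holds up to a factor $\log n$. We thus obtain the optimal worst-case order for every pair of classes closed under subspaces, $\ell_2$-sums and $X\mapsto L_2(X)$, provided the first class consists of uniformly convex spaces. For $p$-uniformly convex $E_1$ and $q$-uniformly convex $E_2^*$, the worst-case order is exactly $n^{-1/p-1/q}$.

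**Key words:** Split feasibility problem, split equilibrium problem, extragradient algorithm, oracle complexity, martingale, Banach space

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $L:E_1\to E_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of
$$\Gamma=\{x\in C: Lx\in Q\}.\tag{1.1}$$
The error of a point $x\in C$ is measured by its residual $\operatorname{dist}(Lx,Q)$. Byrne's CQ algorithm [3] solves the problem in Euclidean spaces. Schöpfer, Schuster and Louis [21] carried it over to $p$-uniformly convex and uniformly smooth spaces.

The sets in (1.1) are often solution sets of other problems. Dinh et al. [6] treated split equilibrium and fixed point problems in Hilbert spaces by a linesearch extragradient method, and Jouymandi and Moradlou [10] studied such methods in a single Banach space. Oyewole, Mewomo, Jolaoso and Khan [18] then considered the problem
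$$x\in EP\cap\operatorname{Fix}(T),\qquad Lx\in GMEP\cap\operatorname{Fix}(S).\tag{1.2}$$
Here $EP$ and $GMEP$ are the solution sets of a pseudomonotone equilibrium problem and of a monotone generalized mixed equilibrium problem, and $T,S$ are quasi-$\phi$-nonexpansive. They take $E_1$ to be 2-uniformly convex and uniformly smooth, but ask only that $E_2$ be smooth, strictly convex and reflexive. They compare efficiency by counting iterations in Hilbert space examples.

In all these algorithms the two spaces communicate only through $L$ and $L^*$. This raises a basic question. *Given the geometry of $E_1$ and that of $E_2$, how small can the residual be made with $n$ evaluations of $L$ and $L^*$?*

In Hilbert spaces the answer is of order $1/n$. The lower bound is due to Nemirovsky [14], and the extragradient methods of [13, 17] attain this order whenever $E_1$ and $E_2^*$ are 2-uniformly convex. If they are $p$- and $q$-uniformly convex, accelerated methods [5, 15] applied to a power of the residual give the order $n^{-1/p-1/q}$. The corresponding lower bounds of [8] concern general convex objectives, and do not apply when the only unknown is a linear operator. Linearity does matter. Sherman's area convexity [9, 22] uses it to overcome the lack of uniform convexity of $\ell_\infty$, given access to the entries of the matrix. For games on simplices, even the order $1/n$ can be improved if logarithmic dependence on the dimension is allowed [11]. These results each concern particular geometries.

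In this paper, we give one formula for the dimension-free rate. Let $\tau_n(X,Y)$ be the supremum of those $\gamma$ for which
$$\gamma\sum_{k=1}^n|\alpha_k\beta_k|\le\Big\|\sum_{k=1}^n\alpha_kf_k\Big\|_{L_2(X)}\Big\|\sum_{k=1}^n\beta_kg_k\Big\|_{L_2(Y)}\qquad(\alpha,\beta\in\mathbb R^n)$$
holds for some martingales $f,g$ in the unit balls of $L_2(X)$ and $L_2(Y)$. Theorem 3.7 shows that $\tau_n(E_1,E_2^*)$ is an attainable order for every pair of Banach spaces. If $E_1$ is uniformly convex, it also shows that no deterministic method improves this order on a suitable pair of subspaces of the associated Bochner spaces.

Convergence theorems in this area are stated for classes of spaces, and many of these classes are closed under this operation. For them the formula is exact up to a constant (Corollary 3.8). Over such classes, arbitrary convex sets cost no more evaluations than a linear equation, and evaluating in parallel does not improve the order. Under the hypotheses of [18] on the spaces, every exponent in $[1/2,1]$ occurs as the exact rate of some pair, and $1/2$ is the worst.

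The closest earlier ideas come from online learning. Building on Pisier's theorem [19], Srebro, Sridharan and Tewari [23] described optimal regret by martingale type. Foster, Rakhlin and Sridharan [7] turned Burkholder's special functions [2] into algorithms. We also use Burkholder's method, inside a dual extrapolation scheme [17] that controls areas of triangles as in [22]. Our lower bound uses the difference operator and resisting oracle of [14, 16], together with a dyadic decomposition familiar from Young's integral [25]. What connects the two bounds is a random sampling of martingales, given in Lemma 3.3.

## 2. Preliminaries

All spaces are real and nonzero. We write $B_E$ for the closed unit ball of $E$, $L_2(X)$ for $L_2([0,1];X)$, and $\|f\|_2=(\mathbb E\|f\|^2)^{1/2}$. The modulus of convexity of $E$ is
$$\delta_E(\varepsilon)=\inf\{1-\tfrac12\|x+y\|:\ x,y\in B_E,\ \|x-y\|\ge\varepsilon\}.$$
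The space is uniformly convex if $\delta_E>0$ on $(0,2]$. It is $p$-uniformly convex, where $2\le p<\infty$, if $\delta_E(\varepsilon)\ge c\varepsilon^p$ for some $c>0$. For $p=\infty$ we impose no condition.

**Lemma 2.1** [12, Theorem 1.e.9] *If $X$ is uniformly convex, or $p$-uniformly convex, then so is $L_2(X)$.*

With $\sigma_Q(y)=\sup_{b\in Q}\langle b,y\rangle$, the separation theorem gives
$$\operatorname{dist}(b,Q)=\sup\{\langle b,y\rangle-\sigma_Q(y):y\in B_{E_2^*}\}.\tag{2.1}$$

**Definition 2.2** A *call* submits a pair $(x,y)\in E_1\times E_2^*$ and returns $(Lx,L^*y)$. A *method* knows $E_1,E_2,C,Q$. It chooses each call as an arbitrary function of these data and the earlier replies, and finally returns $\hat x\in C$. We put
$$e_n(E_1,E_2)=\inf\ \sup\ \operatorname{dist}(L\hat x,Q).$$
The infimum is over methods with $n$ calls. The supremum is over problems with $\|L\|\le1$ and $\Gamma\cap B_{E_1}\ne\emptyset$. A *round* is any finite set of calls made simultaneously.

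**Remark 2.3** Under the assumptions of [18], problem (1.2) is an SFP. The sets $EP$ and $GMEP$ are closed and convex by Minty's argument (see also [18, Lemma 2.8]). The set $\operatorname{Fix}(T)$ consists of those $x$ in the domain of $T$ with $\phi(x,Ty)\le\phi(x,y)$ for all $y$, and these inequalities are affine in $x$. Here $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, with $J$ the duality mapping. The same applies to $S$. Conversely, (1.2) reduces to (1.1) for zero bifunctions and identity mappings. Definition 2.2 therefore measures the cost of coupling the two problems in (1.2). Computations that do not involve $L$ are free.

Our martingales have finitely many terms and take finitely many values. We write $\alpha\cdot f=\sum_k\alpha_kf_k$.

**Definition 2.4** The number $\tau_n(X,Y)$ is the supremum of all $\gamma\ge0$ for which there are an $X$-valued martingale $(f_k)_{k=1}^n$ and a $Y$-valued martingale $(g_k)_{k=1}^n$, with $\|f_n\|_2\le1$ and $\|g_n\|_2\le1$, such that
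$$\gamma\sum_{k=1}^n|\alpha_k\beta_k|\le\|\alpha\cdot f\|_2\,\|\beta\cdot g\|_2\qquad\text{for all }\alpha,\beta\in\mathbb R^n.\tag{2.2}$$
The two martingales need not share a filtration or a probability space.

We use three operations on martingales. First, terms may be omitted or repeated. Second, multiplication by an independent random sign leaves $\|\alpha\cdot f\|_2$ unchanged and allows us to prepend $f_0=0$. Third, choosing one of finitely many martingales independently at random gives a martingale, called their *mixture*. If $f$ and $g$ are mixtures of $f^l$ and $g^l$ with the same probabilities $\pi_l$, then the Cauchy–Schwarz inequality gives
$$\sum_l\pi_l\|\alpha\cdot f^l\|_2\|\beta\cdot g^l\|_2\le\|\alpha\cdot f\|_2\|\beta\cdot g\|_2.\tag{2.3}$$

**Lemma 2.5** *Write $\tau_n=\tau_n(X,Y)$.*

*(i) The sequence $\tau_n$ is nonincreasing, and $1/(4n)\le\tau_n\le1$.*

*(ii) If $E$ and $F$ embed isometrically in $L_2(X)$ and $L_2(Y)$, then $\tau_n(E,F)\le\tau_n$.*

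*(iii) $\tau_{2n+2}\ge\tau_n/6$ for $n\ge2$.*

*(iv) If $X$ or $Y$ is uniformly convex, there is an integer $\kappa\ge1$, depending only on that space, such that $\tau_{2^\kappa n}\le\tau_n/2$ for all $n$.*

**Proof** (i) Truncation gives monotonicity, and coordinate vectors in (2.2) give $\tau_n\le1$. Now take $f_k=n^{-1/2}(\epsilon_1+\dots+\epsilon_k)x$, where $\|x\|=1$ and the $\epsilon_j$ are independent random signs. With $a_j=\sum_{k\ge j}\alpha_k$ we have
$$\|\alpha\cdot f\|_2^2=\frac1n\sum_j a_j^2\ge\frac1{4n}\sum_k\alpha_k^2.$$
Choosing $g$ in the same way gives the lower bound.

(ii) The values of an $L_2(X)$-valued martingale span a finite dimensional space. Conditional expectation with respect to a fine dyadic partition of $[0,1]$ is a contraction, and is as close to an isometry on that space as we wish. After applying it, Fubini's theorem identifies the martingale with an $X$-valued one. The same holds for $Y$.

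(iii) Let $f,g$ satisfy (2.2). Put $f_k=0$ for $k\le0$ and $f_k=f_n$ for $k>n$, and extend $g$ likewise. For $0\le l\le5$ and $1\le k\le6(n-1)$, let $f^l_k=f_{k-l(n-1)}$ and $g^l_k=g_{k-l(n-1)}$. By (2.2),
$$\gamma\sum_{l(n-1)<k\le(l+1)(n-1)}|\alpha_k\beta_k|\le\|\alpha\cdot f^l\|_2\|\beta\cdot g^l\|_2.$$
Mixing with equal probabilities gives $\tau_{6(n-1)}\ge\gamma/6$. Finally, $6(n-1)\ge2n+2$.

(iv) By symmetry we may suppose that $X$ is uniformly convex. Put $\rho=\delta_{L_2(X)}(1/2)>0$, and choose $K=2^\kappa$ with $(1-\rho)^{K-1}\le1/2$. Let $f,g$ have length $Kn$ and satisfy (2.2), with $f_0=0$. Put $h_i=f_{in}$.

Suppose that $\|h_i-h_{i-1}\|_2>1/2$ for all $1\le i\le K$. Then
$$\|h_{i-1}\|_2\le\|\tfrac12(h_{i-1}+h_i)\|_2\le(1-\rho)\|h_i\|_2,$$
so $1/2<\|h_1\|_2\le(1-\rho)^{K-1}$, a contradiction. Hence $\|f_{s+n}-f_s\|_2\le1/2$ for some $s$. The martingales $2(f_{s+k}-f_s)$ and $g_{s+k}$, $1\le k\le n$, then satisfy (2.2) with constant $2\gamma$. $\square$

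## 3. Main result

We first describe the algorithm and bound its residual. We then construct the hard problems and state the main theorem.

Let $E_1,E_2$ be arbitrary Banach spaces, and assume $\|L\|\le1$ and $C\cap B_{E_1}\ne\emptyset$. Elements of $E_1\times E_2^*$ are written $z=(z',z'')$, and $B=B_{E_1}\times B_{E_2^*}$. Let $\mathcal A$ be the set of operators $A:E_1\to E_2$ with $\|A\|\le1$. For $A\in\mathcal A$ define the alternating form
$$[z,w]_A=\langle Aw',z''\rangle-\langle Az',w''\rangle.$$
We denote by $\Lambda(z,w)$ the function $A\mapsto|[z,w]_A|$ on $\mathcal A$. Put $G(w)=\sigma_Q(w'')$ if $w'\in C$, and $G(w)=+\infty$ otherwise.

For $z\in B$ and a bounded function $s:\mathcal A\to\mathbb R$, define $V_0(z,s)=\sup s$ and
$$V_m(z,s)=\sup\ \sum_i\frac{\pi_i}4\sum_{\eta,\vartheta=\pm1}V_{m-1}\big(\xi_i+\eta d_i+\vartheta h_i,\ s+\Lambda(d_i,h_i)\big).\tag{3.1}$$
The supremum is over finite convex combinations $z=\sum_i\pi_i\xi_i$ and vectors $d_i,h_i$ such that all the points $\xi_i\pm d_i\pm h_i$ lie in $B$. These functions depend only on the spaces.

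Combining two admissible families shows that $V_m$ is concave in $z$. By induction, it is convex and nondecreasing in $s$. Since $d_i,h_i\in B$, we also have $\sup s\le V_m(z,s)\le\sup s+2m$.

**Algorithm 3.1.** Choose the number $n$ of iterations and a tolerance $\delta>0$. Set $\lambda=1/128$, $\Phi_0=0$ and $s_0=0$. For $k=0,\dots,n-1$, put
$$H_k(w)=\Phi_k(w)-V_{n-k-1}(w,s_k)$$
and perform the following steps. Each minimization is over $B$, to within $\delta$ of the infimum.

**Step I:** Let $u^k$ minimize $H_k(w)$. Make a call at $u^k$.

**Step II:** Let $z^k$ minimize $H_k(w)+8\lambda\big([u^k,w]_L+G(w)\big)$. Make a call at $z^k$.

**Step III:** Let $v^k$ minimize $H_k(w)+8\lambda[z^k-u^k,w]_L$.

**Step IV:** Set
$$\Phi_{k+1}(w)=\Phi_k(w)+\lambda\big([z^k,w]_L+G(w)-G(z^k)\big),$$
$$s_{k+1}=s_k+\lambda\Lambda(z^k-u^k,v^k-u^k).$$

Return $\hat x=\frac1n\sum_{k<n}(z^k)'\in C\cap B_{E_1}$.

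All three objectives are convex, proper and bounded below on $B$, so the steps are well defined. They involve $L$ only through the replies, and the algorithm makes $2n$ calls. We do not claim that $V_m$ can be evaluated efficiently.

**Lemma 3.2** *For $m\ge1$, $w,u,z,v\in B$ and $\xi=\frac12w+\frac14u+\frac18z+\frac18v$,*
$$V_m(\xi,s)\ge\tfrac12V_{m-1}\big(w,s+2\lambda\Lambda(z-u,v-u)\big)+\tfrac14V_{m-1}(u,s)+\tfrac18V_{m-1}(z,s)+\tfrac18V_{m-1}(v,s).$$

**Proof** In (3.1) take the single point $\xi$, with $d=(z-u)/8$ and $h=(v-u)/8$. Then $\Lambda(d,h)=2\lambda\Lambda(z-u,v-u)$. The points $\xi\pm d\pm h$ are $\frac12w+\frac14a+\frac14b$ with $a\in\{z,u\}$ and $b\in\{v,u\}$. Apply concavity at each of them. Then use monotonicity to discard $\Lambda(d,h)$ in the terms at $u,z,v$. $\square$

**Lemma 3.3** *For all $m,N\ge1$ and $z\in B$,*
$$V_m(z,0)\le8(m+N)\,\tau_N(E_1,E_2^*).$$

**Proof** Unrolling (3.1) shows that $V_m(z,0)$ is the supremum of
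$$\mathbb E\sum_{j=1}^m|[d_j,h_j]_A|$$
over finite random processes of the following kind. We start at $\zeta_0=z$. At stage $j$ we draw $(\xi_j,d_j,h_j)$, where $\xi_j$ has conditional mean $\zeta_{j-1}$. We then draw fresh random signs $\eta_j,\vartheta_j$ and put $\zeta_j=\xi_j+\eta_jd_j+\vartheta_jh_j\in B$. The operator $A\in\mathcal A$ may depend on the whole outcome $\omega$.

Put $w_j=|\langle Ad_j',h_j''\rangle|$ for $1\le j\le m$, and $w_j=0$ for other integers $j$. The other term of $[d_j,h_j]_A$ is treated in the same way, with $d$ and $h$ interchanged. It is therefore enough to prove
$$W:=\sum_j\mathbb Ew_j\le4(m+N)\tau_N(E_1,E_2^*).\tag{3.2}$$

Let $\epsilon_j$ be further independent random signs, and put $\chi_j=(1+\epsilon_j)/2$. For $1\le j\le m$ define
$$f_j=\xi_j'+\chi_j\eta_jd_j',\qquad g_j=\xi_j''+\chi_j\vartheta_jh_j''.$$
Let $(f_j,g_j)=\zeta_0$ for $j\le0$ and $(f_j,g_j)=\zeta_m$ for $j>m$. For fixed $\epsilon$, the sequence $f$ samples the martingale obtained by revealing $\eta_j$ before $\vartheta_j$, and $g$ samples the one obtained in the opposite order. Thus both are martingales with values in the unit balls.

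Fix $\omega$ and finitely supported sequences $\alpha,\beta$. Put
$$R_1=\Big(\mathbb E_\epsilon\Big\|\sum_{j=1}^m\epsilon_j\alpha_jd_j'\Big\|^2\Big)^{1/2},\qquad R_2=\Big(\mathbb E_\epsilon\Big\|\sum_{j=1}^m\epsilon_j\beta_jh_j''\Big\|^2\Big)^{1/2}.$$
For suitable signs $\varsigma_j$,
$$\sum_jw_j|\alpha_j\beta_j|=\mathbb E_\epsilon\Big\langle A\sum_{j=1}^m\epsilon_j\varsigma_j\alpha_jd_j',\ \sum_{j=1}^m\epsilon_j\beta_jh_j''\Big\rangle\le R_1R_2.$$
On the other hand, $\alpha\cdot f$ is the sum of $\frac12\sum_j\epsilon_j\eta_j\alpha_jd_j'$ and a vector that does not depend on $\epsilon$. Comparing $\epsilon$ with $-\epsilon$ gives $\mathbb E_\epsilon\|\alpha\cdot f\|^2\ge R_1^2/4$. The same holds for $g$. Hence
$$\sum_jw_j|\alpha_j\beta_j|\le4\big(\mathbb E_\epsilon\|\alpha\cdot f\|^2\big)^{1/2}\big(\mathbb E_\epsilon\|\beta\cdot g\|^2\big)^{1/2}.\tag{3.3}$$

It remains to equalize the weights. Let $t$ be independent and uniform on $\{1-N,\dots,m-1\}$. Consider the martingales $\tilde f_k=f_{k+t}$ and $\tilde g_k=g_{k+t}$ for $1\le k\le N$. For each such $k$ we have $\mathbb Ew_{k+t}=W/(m+N-1)$. Averaging (3.3) over $\omega$ and $t$, and using the Cauchy–Schwarz inequality, we find that $\tilde f,\tilde g$ satisfy (2.2) with $\gamma=W/(4(m+N-1))$. This proves (3.2). $\square$

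**Proposition 3.4** *If $\Gamma\cap B_{E_1}\ne\emptyset$, then for every $N\ge1$ the output of Algorithm 3.1 satisfies*
$$\operatorname{dist}(L\hat x,Q)\le1024\Big(1+\frac Nn\Big)\tau_N(E_1,E_2^*)+64\delta.$$

**Proof** Put $\mu_k=\inf_B\big(\Phi_k-V_{n-k}(\cdot,s_k)\big)$. Fix $k<n$, write $u,z,v$ for $u^k,z^k,v^k$, and let $w\in B$ with $G(w)<\infty$. Put $s^+=s_k+2\lambda\Lambda(z-u,v-u)$. By Lemma 3.2 and the convexity of $\Phi_k$,
$$\mu_k\le\tfrac12\big(\Phi_k(w)-V_{n-k-1}(w,s^+)\big)+\tfrac14H_k(u)+\tfrac18H_k(z)+\tfrac18H_k(v).\tag{3.4}$$
Steps I–III give
$$\begin{aligned}H_k(u)&\le H_k(w)+\delta,\\ H_k(z)&\le H_k(w)+8\lambda\big([u,w-z]_L+G(w)-G(z)\big)+\delta,\\ H_k(v)&\le H_k(w)+8\lambda[z-u,w-v]_L+\delta.\end{aligned}$$
Since the form is alternating,
$$[u,w-z]_L+[z-u,w-v]_L=[z,w]_L-[z-u,v-u]_L.$$
Moreover $s_{k+1}=\frac12(s_k+s^+)$, and $V_{n-k-1}$ is convex in $s$. Substitution in (3.4) therefore yields
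$$\mu_k\le\Phi_{k+1}(w)-V_{n-k-1}(w,s_{k+1})-\lambda[z-u,v-u]_L+\tfrac\delta2.$$
Taking the infimum over $w$, we get
$$\mu_k+s_k(L)\le\mu_{k+1}+s_{k+1}(L)+\tfrac\delta2.$$
Now $\mu_0=-\sup_BV_n(\cdot,0)$, while
$$\mu_n+s_n(L)=\inf_B\Phi_n-\sup s_n+s_n(L)\le\inf_B\Phi_n.$$
By Lemma 3.3,
$$\inf_B\Phi_n\ge-8(n+N)\tau_N(E_1,E_2^*)-\tfrac{n\delta}2.\tag{3.5}$$

Take $\bar x\in\Gamma\cap B_{E_1}$ and $y\in B_{E_2^*}$. Since $L\bar x\in Q$, we have $\langle L\bar x,(z^k)''\rangle\le G(z^k)$ for every $k$. Hence
$$\Phi_n(\bar x,y)\le\lambda n\big(\sigma_Q(y)-\langle L\hat x,y\rangle\big).$$
By (2.1), $\inf_B\Phi_n\le-\lambda n\operatorname{dist}(L\hat x,Q)$. Together with (3.5), this is the assertion. $\square$

For the lower bound we first pass from the diagonal inequality (2.2) to a triangular one.

**Lemma 3.5** *Let $M\ge1$, $1\le N<2^M$ and $\gamma=\big(2\sum_{l=1}^M\tau_{2^l}(X,Y)^{-1}\big)^{-1}$. There are martingales $(f_j)_{j=1}^N$ in $X$ and $(g_i)_{i=1}^N$ in $Y$, with $\|f_N\|_2,\|g_N\|_2\le1$, such that*
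$$\gamma\Big|\sum_{i\le j}\alpha_j\beta_i\Big|\le\|\alpha\cdot f\|_2\|\beta\cdot g\|_2\qquad(\alpha,\beta\in\mathbb R^N).\tag{3.6}$$

**Proof** For $1\le l\le M$ choose martingales $f^l,g^l$ of length $2^l$, with $f^l_0=0$, that satisfy Definition 2.4 with $\gamma_l=\tau_{2^l}/2$. Divide $\{1,\dots,2^M\}$ into consecutive blocks $I^l_1,\dots,I^l_{2^l}$ of equal length. For $j\in I^l_m$ put
$$\hat f^l_j=f^l_{m-1},\qquad\hat g^l_j=g^l_m.$$
The coefficient of $f^l_m$ in $\alpha\cdot\hat f^l$ is the sum of $\alpha$ over $I^l_{m+1}$. The coefficient of $g^l_m$ in $\beta\cdot\hat g^l$ is the sum of $\beta$ over $I^l_m$. Thus (2.2) gives
$$\gamma_l\sum_{m\text{ odd}}\Big|\sum_{i\in I^l_m}\sum_{j\in I^l_{m+1}}\alpha_j\beta_i\Big|\le\|\alpha\cdot\hat f^l\|_2\|\beta\cdot\hat g^l\|_2.$$
Each pair $i<j$ occurs on the left for exactly one choice of $l$ and odd $m$. Let $\hat f,\hat g$ be the mixtures with probabilities $\pi_l=\gamma/\gamma_l$. By (2.3),
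$$\gamma\Big|\sum_{i<j}\alpha_j\beta_i\Big|\le\|\alpha\cdot\hat f\|_2\|\beta\cdot\hat g\|_2.$$
Take $f_j=\hat f_{j+1}$ and $g_i=\hat g_i$ for $1\le i,j\le N$. $\square$

**Lemma 3.6** *Let $n\ge1$, and let $f,g,\gamma$ be as in Lemma 3.5 with $N=n+1$. There are separable reflexive subspaces $E\subset L_2(X)$ and $F\subset L_2(Y)$, and a vector $b\in F^*$, with the following property. For every method with $n$ rounds for the data $C=E$, $Q=\{b\}$, there is an operator $L:E\to F^*$ such that*
$$\|L\|\le1,\qquad b\in L(B_E),\qquad\|L\hat x-b\|\ge\gamma/2.$$

**Proof** *The spaces.* We may assume $f_0=0$. Realize $f$ on $[0,1]^N$ so that $\Delta_k=f_k-f_{k-1}$ depends on $t_1,\dots,t_k$ and has mean zero in $t_k$. To do so, let $t_k$ select $f_k$ according to its conditional distribution. The triangular matrix in (3.6) is invertible, so the $f_k$ are linearly independent and $\Delta_k\ne0$.

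Attach independent uniform variables $U_\nu$ to the nodes of the tree $\bigcup_{k=1}^N\mathbb N^k$. For $\nu\in\mathbb N^k$, with initial segments $\nu|1,\dots,\nu|k$, put
$$D_\nu=\Delta_k(U_{\nu|1},\dots,U_{\nu|k}).$$
Let $E\subset L_2(X)$ be the closed span of these vectors. Its elements take values in one finite dimensional subspace of $X$, so $E$ is isomorphic to a separable Hilbert space.

Let $P_\nu$ be conditional expectation given $U_{\nu|1},\dots,U_{\nu|k}$. It fixes $D_{\nu|1},\dots,D_{\nu|k}$. It annihilates every other $D_\mu$, as one sees by integrating first in $U_\mu$. Consequently there are functionals $a_\nu\in E^*$, biorthogonal to the $D_\nu$, such that
$$P_\nu x=\sum_{j\le k}a_{\nu|j}(x)D_{\nu|j}\quad(x\in E),\qquad\|a_\nu\|\le2/\|\Delta_k\|_2.$$
The $a_\nu$ are uniformly bounded and finite combinations of the $D_\nu$ are dense. Hence the functionals at the children of any node, including the root, tend to zero pointwise on $E$. Construct $F$, $D_\mu'$, $P'_\mu$ and $b_\mu\in F^*$ from $g$ in the same way.

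*The operators.* For leaves $\nu,\mu\in\mathbb N^N$, and with $a_{\nu|0}=0$, put
$$L_0x=\gamma\sum_{k=1}^N(a_{\nu|k}-a_{\nu|k-1})(x)\,b_{\mu|k}.\tag{3.7}$$
The vectors $x_j=\sum_{k\le j}D_{\nu|k}$ and $y_i=\sum_{k\le i}D'_{\mu|k}$ form copies of $f$ and $g$. By telescoping, $\langle L_0x_j,y_i\rangle$ equals $\gamma$ if $i\le j$, and $0$ otherwise. Also $\langle L_0x,y\rangle=\langle L_0P_\nu x,P'_\mu y\rangle$. Since the projections are contractions, (3.6) gives $\|L_0\|\le1$.

Put $\theta=2^{-1/3}$. Suppose that $\tilde a_k$ and $\tilde b_k$ lie within $\varepsilon$ of $a_{\nu|k}$ and $b_{\mu|k}$, and define $\tilde L$ from them by (3.7), with $\tilde a_0=0$. For small $\varepsilon$ we have $\|\tilde L\|\le1/\theta$. The matrices $(\tilde a_k(D_{\nu|j}))$ and $(\tilde b_k(D'_{\mu|j}))$ are then close to the identity. So there are $\tilde x$ near $x_N$ and $\tilde y$ near $y_N$ with
$$\|\tilde x\|,\|\tilde y\|\le1/\theta,\qquad\tilde a_k(\tilde x)=\tilde b_k(\tilde y)=1\quad(1\le k\le N).\tag{3.8}$$
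All the norms involved are bounded independently of the leaves. We can therefore fix one $\varepsilon>0$ that works for all $\nu,\mu$.

*The replies.* Fix $\mu_1=1$, $\tilde b_1=b_{(1)}$ and $b=\theta^2\gamma\tilde b_1$. The operator will be $L=\theta\tilde L$. When round $m\le n$ has been submitted, choose

- $\nu_m$ and $\tilde a_m$, so that $\tilde a_m$ vanishes on all the vectors $x$ submitted so far;
- $\mu_{m+1}$ and $\tilde b_{m+1}$, so that $\tilde b_{m+1}$ vanishes on all the vectors $y$ submitted so far.

This can be done within the tolerance $\varepsilon$. Indeed, for large $\nu_m$ the restriction of $a_{\nu|m}$ to the span of the submitted vectors has norm below $\varepsilon$, and we subtract a Hahn–Banach extension of that restriction. The same applies to $b_{\mu|m+1}$. After the output is given, choose $\nu_N$ and $\tilde a_N$ so that $\tilde a_N$ vanishes on $\hat x$ and on all submitted $x$.

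For a call $(x,y)$ in round $m$, the final operator satisfies
$$Lx=\theta\gamma\sum_{k\le m}(\tilde a_k-\tilde a_{k-1})(x)\tilde b_k,\qquad L^*y=\theta\gamma\sum_{k\le m}\tilde b_k(y)(\tilde a_k-\tilde a_{k-1}).$$
The right sides are already determined in round $m$, and we give them as the replies. Thus $\hat x$ is the output of the method on $L$.

Finally, $\|L\|\le1$, and (3.8) gives $L(\theta\tilde x)=b$ with $\theta\tilde x\in B_E$. It also gives
$$\langle b-L\hat x,\tilde y\rangle=\theta^2\gamma-\theta\gamma\,\tilde a_N(\hat x)=\theta^2\gamma.$$
Hence $\|L\hat x-b\|\ge\theta^3\gamma=\gamma/2$. $\square$

We can now state the main theorem.

**Theorem 3.7** *Let $X,Y$ be Banach spaces. Call $(E_1,E_2)$ admissible if $E_1$ and $E_2^*$ embed isometrically in $L_2(X)$ and $L_2(Y)$, respectively.*

*(a) Every admissible pair satisfies $e_n(E_1,E_2)\le4096\,\tau_n(X,Y)$ for all $n\ge2$.*

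*(b) There is an admissible pair of separable reflexive spaces such that, for all $n\ge2$,*
$$e_n(E_1,E_2)\ge\frac{\tau_n(X,Y)}{24\lceil\log_2(n+2)\rceil}.$$

*(c) If $X$ or $Y$ is uniformly convex, the same pair satisfies*
$$\frac{\tau_n(X,Y)}{48\kappa}\le e_n(E_1,E_2)\le4096\,\tau_n(X,Y)\qquad(n\ge2),$$
*where $\kappa$ is the constant of Lemma 2.5(iv).*

*The lower bounds already hold for linear equations, that is, for $C=E_1$ and $Q$ a single point. They remain valid for methods with $n$ rounds.*

**Proof** For (a), run Algorithm 3.1 with $\lfloor n/2\rfloor\ge n/3$ iterations. Apply Proposition 3.4 with $N=n$, use Lemma 2.5(ii), and let $\delta\to0$.

For each $n\ge2$ put $M=\lceil\log_2(n+2)\rceil$, so that $n+1<2^M\le2n+2$. Let $E^{(n)},F^{(n)}$ be the spaces of Lemma 3.6. Let $E_1$ be the $\ell_2$-sum of the $E^{(n)}$, and let $E_2$ be the dual of the $\ell_2$-sum of the $F^{(n)}$. This pair is separable, reflexive and admissible. An operator between the $n$th summands extends by zero with the same norm, and a method for the sums induces one for these summands. Therefore
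$$e_n(E_1,E_2)\ge\frac1{4\Sigma},\qquad\text{where }\ \Sigma=\sum_{l=1}^M\frac1{\tau_{2^l}}.$$
By Lemma 2.5(i) and (iii), $\Sigma\le M/\tau_{2^M}\le6M/\tau_n$. This proves (b). Under the hypothesis of (c), Lemma 2.5(iv) gives
$$\Sigma\le\frac1{\tau_{2^M}}\sum_{i\ge0}2^{-\lfloor i/\kappa\rfloor}=\frac{2\kappa}{\tau_{2^M}}\le\frac{12\kappa}{\tau_n}.$$
The last two assertions are part of Lemma 3.6. $\square$

Call a class of Banach spaces *stable* if it is closed under isometries, closed subspaces, countable $\ell_2$-sums and $X\mapsto L_2(X)$. The reflexive spaces form a stable class. So do, for fixed $c>0$, the 2-uniformly convex spaces satisfying $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2c\|y\|^2$.

**Corollary 3.8** *Let $\mathcal X,\mathcal Y$ be nonempty stable classes, and let every space in $\mathcal X$ be uniformly convex. Then, with constants independent of $n\ge2$,*
$$\sup_{E_1\in\mathcal X,\ E_2^*\in\mathcal Y}e_n(E_1,E_2)\ \asymp\ \sup_{X\in\mathcal X,\ Y\in\mathcal Y}\tau_n(X,Y).$$
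*The order is unchanged if we allow only linear equations, or if we count rounds instead of calls.*

**Proof** The upper bound is Theorem 3.7(a). For each $n$ choose $X_n,Y_n$ attaining at least half of the supremum on the right. Apply Theorem 3.7(c) to the $\ell_2$-sum of the $X_n$ and the $\ell_2$-sum of the $Y_n$. $\square$

The upper bound can be combined with strong convergence.

**Corollary 3.9** *Let $E_1$ be uniformly convex and $E_2$ arbitrary. Assume $\|L\|\le1$ and $\Gamma\cap B_{E_1}\ne\emptyset$, and write $\tau_n=\tau_n(E_1,E_2^*)$. For $n=4^j$ one can find, with at most $8n$ calls, a point $x^n\in C$ with $\operatorname{dist}(Lx^n,Q)\le4224\,\tau_n$. These points converge strongly to the solution $\bar x$ of least norm.*

**Proof** A *run* on the ball $c+\rho B_{E_1}$ means Algorithm 3.1 applied to $(C-c)/\rho$ and $(Q-Lc)/\rho$. This multiplies the bound of Proposition 3.4 by $\rho$. We skip balls that miss $C$. One further call determines the residual of a run.

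Let $m=2^j$. Make runs of $m$ iterations, with $\delta=\tau_m$, on the balls $(i/m)B_{E_1}$ for $1\le i\le m$. Let $c^n$ be the output for the least $i$ whose residual is at most $2112\tau_m$. Every $i\ge m\|\bar x\|$ qualifies, so $\|c^n\|\le\|\bar x\|+1/m$. By Lemma 2.5(iv), $\tau_m\to0$. Hence every weak cluster point of $(c^n)$ lies in $\Gamma$ and equals $\bar x$. Uniform convexity now gives $c^n\to\bar x$.

Next, for $0\le i\le2j$, make a run of $2^{-i}n$ iterations, with $\delta=\tau_n$, on $c^n+2^{1-i}B_{E_1}$. If this ball contains $\bar x$, as it does for $i=0$, the residual is at most
$$2^{1-i}\big(1024(1+2^i)+64\big)\tau_n\le4224\,\tau_n.$$
Let $x^n$ be the output for the largest $i$ whose residual is at most $4224\tau_n$. Each fixed $i$ qualifies for all large $n$, so $x^n-c^n\to0$. The two stages use at most $3n$ and $5n$ calls. $\square$

## 4. Examples

We first compute the rate for the classes commonly used for split problems.

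**Example 4.1** *Let $2\le p<\infty$ and $2\le q\le\infty$. If $E_1$ is $p$-uniformly convex and $E_2^*$ is $q$-uniformly convex, then $e_n(E_1,E_2)=O(n^{-1/p-1/q})$. There is such a pair, with $E_1$ uniformly smooth and $E_2$ smooth, strictly convex and reflexive, for which*
$$e_n(E_1,E_2)\asymp n^{-1/p-1/q}.$$

**Proof** Let $f,g$ be as in Definition 2.4. By Lemma 2.1,
$$\|f_{k-1}\|_2\le\|\tfrac12(f_{k-1}+f_k)\|_2\le\|f_k\|_2-c\|f_k-f_{k-1}\|_2^p.$$
Thus $\sum_k\|f_k-f_{k-1}\|_2^p\le1/c$. The same holds for $g$ with exponent $q<\infty$, and in every case $\|g_k-g_{k-1}\|_2\le2$. Inequality (2.2) gives
$$2\gamma\le\|f_k-f_{k-1}\|_2\|g_k-g_{k-1}\|_2\qquad(2\le k\le n).$$
For some $k$ the two factors are $O(n^{-1/p})$ and $O(n^{-1/q})$. Theorem 3.7(a) now recovers the classical upper bound.

For the lower bound we interpolate with a Hilbert space, as in [20]. Let $\Omega=\{\pm1\}^{n+1}$, with the uniform probability. For $\omega\in\Omega$ and $0\le k\le n+1$, let $f_k(\omega)$ be the function
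$$t\mapsto\prod_{j\le k}(1+\omega_jt_j),\qquad t\in\Omega.$$
As a function of $\omega$, this is a martingale. The values of its differences are, up to sign, Haar functions. Together with the constant $1$ they form a basis of the complex functions on $\Omega$. Let $X_0$ be this function space with the $L_1$ norm. Let $X_1$ be the same space with the Hilbert norm in which that basis is orthogonal and each of its vectors has length $(n+2)^{-1/2}$. Every $f_k(\omega)$ has norm at most $1$ in both spaces.

Fix $\omega$. Let $I_k(x)$ be the integral of $x$ over the set of those $t$ that first differ from $\omega$ at coordinate $k$. Put
$$T_\omega x=\big(2I_{k+1}(x)-I_k(x)\big)_{k=1}^n\in\ell_2^n.$$
We have $I_k(f_j(\omega))=2^{j-k}$ for $j<k$, and $I_k(f_j(\omega))=0$ otherwise. So the $k$th coordinate of $T_\omega f_j(\omega)$ is $1$ if $j=k$, and $0$ otherwise.

The sets of integration are disjoint, so $T_\omega$ has norm at most $3$ on $X_0$. It annihilates the Haar functions off the path $\omega$, and maps $a_0f_0+\sum_{j\ge1}a_j(f_j-f_{j-1})(\omega)$ to $(a_k-a_{k+1})_k$. Its norm on $X_1$ is therefore at most $2(n+2)^{1/2}$.

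Let $X^{p,n}=[X_0,X_1]_{2/p}$ be the complex interpolation space, regarded as a real space. We take $X^{2,n}=X_1$ and $X^{\infty,n}=X_0$. By interpolation [24, Section 1.9],
$$\|f_k(\omega)\|\le1,\qquad\Big(\sum_{k=1}^n\alpha_k^2\Big)^{1/2}\le3(n+2)^{1/p}\|\alpha\cdot f(\omega)\|$$
in $X^{p,n}$. Let $X^p$ be the $\ell_2$-sum of these spaces over $n$. The Cauchy–Schwarz inequality gives
$$\tau_n(X^p,X^q)\ge\tfrac19(n+2)^{-1/p-1/q}.$$

It remains to check the geometry. The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $Z\oplus_1Z$ and $Z\oplus_\infty Z$ for every normed space $Z$. It has norm $\sqrt2$ on $Z\oplus_2Z$ when $Z$ is a Hilbert space. Interpolation commutes with finite direct sums [24, Section 1.18.1]. For $p<\infty$ and $p'=p/(p-1)$, we obtain Clarkson's inequalities
$$\big(\|x+y\|^r+\|x-y\|^r\big)^{1/r}\le2^{1/p'}\big(\|x\|^r+\|y\|^r\big)^{1/r},\qquad r\in\{p,p'\},$$
in finite $\ell_2$-sums of the $X^{p,n}$. By density they hold in $L_2(X^p)$. This space is thus $p$-uniformly convex and uniformly smooth.

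Theorem 3.7(c) now supplies the required pair. When $q=\infty$, we give the separable reflexive space $E_2$ an equivalent smooth and strictly convex norm [1]. This changes $e_n$ by at most a constant factor. $\square$

Taking $p=2$, we see that the hypotheses of [18] on the spaces guarantee the order $n^{-1/2}$ and no more. Every order $n^{-a}$ with $1/2\le a\le1$ is the exact rate of some pair satisfying them.

The numbers $\tau_n$ also detect structure that the moduli of convexity miss.

**Example 4.2** Let $E_1$ be a UMD space, so that changing the signs of martingale differences increases the $L_2$ norm by at most a fixed factor [2]. Let $E_2^*$ be $q$-uniformly convex and of Rademacher type $r\in[1,2]$. With $m=\lfloor n/2\rfloor$, inequality (2.2) gives
$$2m\gamma\le\Big\|\sum_{k\le m}(f_{2k}-f_{2k-1})\Big\|_2\ \min_\pm\Big\|\sum_{k\le m}\pm(g_{2k}-g_{2k-1})\Big\|_2.$$
The first factor is bounded. The space $L_2(E_2^*)$ has type $r$, so the estimate for differences in Example 4.1 and Hölder's inequality bound the second factor by $O(n^{1/r-1/q})$. Hence
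$$e_n(E_1,E_2)=O(n^{-1+1/r-1/q}).$$
For instance, let $E_1=L_p$ with $2<p<\infty$, and let $E_2$ also be 2-uniformly convex, so that $r=2$. The order is then $n^{-1/2-1/q}$, whatever the value of $p$. If $E_2^*$ is a UMD space, the second factor is bounded too, and the order is $1/n$.

## 5. Conclusion

In this article, we expressed the cost of coupling two convex problems through a linear operator by a martingale inequality. The upper bound holds for every pair of Banach spaces, and comes with strong convergence when $E_1$ is uniformly convex. It is optimal up to a constant over stable classes whose first member consists of uniformly convex spaces, and the hardest problems there are linear equations.

The lower bound concerns a suitable pair within the class. It cannot hold for each individual pair, since $e_n=0$ once $n\ge\dim E_1$. We have not determined whether the logarithm in Theorem 3.7(b) is needed, and we have not treated randomized methods or the arithmetic cost of the subproblems.
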